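# Inference of the *k*-Reversible Languages for All *k* at Once, in Linear Time over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite positive sample is contained in a smallest $k$-reversible language $L_k$ for each $k=0,1,2,\ldots$. It is shown that, over a fixed alphabet, this entire chain of languages can be inferred in deterministic time $O(n)$ on a random access machine, where $n$ is the size of the sample. The output is one acceptor of at most $n$ states, with graded transitions, that determines in one pass over a string which of the $L_k$ contain it. The canonical acceptor for any one $L_k$ is found in time $O(n)$, with a constant independent of $k$. Consequently, the guess that Angluin's algorithm RI makes from positive and negative data can be computed in time $O(n)$. The original bound was $O((k+1)^2n^3)$, where $k$ is the least order consistent with the data. Over an alphabet of $\sigma\ge2$ symbols these bounds become $O(n\log\sigma)$.

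Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation—*automata*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Grammatical inference, reversible languages, state merging, minimization

## 1. *Introduction*

Many methods of inductive inference have a parameter that controls how far they generalize. The right value is seldom known in advance, so the cost of such a method ought to include the cost of finding it. This paper studies that cost for the reversible languages.

Angluin [1] defined the $k$-reversible languages and proved that every finite sample $S$ lies in a smallest one, which we denote $L_k$. We call $k$ the *order*. Guessing $L_k$ identifies the $k$-reversible languages in the limit, in the sense of Gold [7]. For a sample of size $n$, her algorithm ZR finds the canonical acceptor for $L_0$ in time $O(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Her algorithm $k$-RI does the same for $L_k$, $k\ge1$, in time $O(kn^3)$. When negative examples are also given, her algorithm RI tries $k=0,1,2,\ldots$ until $L_k$ excludes them, and takes time $O((k+1)^2n^3)$.

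Later work reduced the cost of treating a single order. Muggleton [11] reported a quadratic version of $k$-RI. Koshiba, Mäkinen, and Takada [9] and Fernau [6] gave almost linear methods for fixed $k$, and Mäkinen [10] gave a linear method for $k=0$. The merging performed by ZR is an instance of Stallings folding [15]. Touikan [16] implemented folding in time $O(n\log^*n)$, and Nicol [12] recently gave a linear implementation for permutation automata. No improvement of this kind can by itself handle all orders in subquadratic time, because the canonical acceptors for the distinct $L_k$ may have $\Omega(n^2)$ states altogether.

Our main result is that the whole chain $L_0\supseteq L_1\supseteq\cdots$ nevertheless has a representation of linear size that can be found in linear time. For a fixed alphabet, with deterministic algorithms on a random access machine, we prove the following.

1. In time $O(n)$ one can construct a deterministic acceptor with at most $n$ states, and with *grades* on its transitions and states, such that discarding the transitions and final states of grade less than $k$ leaves an acceptor for $L_k$. This holds for every $k$ simultaneously (Theorem 7).
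2. For any $k$, given as part of the input, the canonical acceptor for $L_k$ can be found in time $O(n)$ (Theorem 11).
3. The output of RI, including the least consistent order, can be found in time $O(n)$ (Theorem 12).

The guesses are exactly those of the original algorithms, so the results of [1] on identification in the limit continue to apply. The improvement rests on two observations. First, when the orders are treated from largest to smallest, the only states whose incoming transitions need attention at a change of order are those just formed by merging. Second, at most $n/k$ sample strings have length $k$ or more, and this bounds the branching in the part of the acceptor of order $k$ that can contain cycles.

Section 2 works through an example, and Section 3 fixes notation. Section 4 describes the chain of guesses and its representation. Section 5 presents the main algorithm, its correctness, and its running time. Canonical acceptors are treated in Section 6, negative data in Section 7, and large alphabets in Section 8. Section 9 compares our methods with earlier ones, and Section 10 lists open problems.

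## 2. *An Informal Example*

Consider the sample $S=\{ab,aab,abb\}$, whose prefix tree has the states $\lambda,a,aa,ab,aab,abb$.

At order 3 nothing is merged, and $L_3=S$. At order 2 the final states $ab$ and $aab$ are merged, since they end in the same two symbols. This gives $L_2=S\cup\{aabb\}$. At order 1 the state $abb$ joins them, and $a$ is merged with $aa$, which gives $L_1=a^+b^+$. At order 0 all states are merged, and $L_0=\{a,b\}^*$.

Instead of carrying out the merges, we may keep all six states and let each borrow its missing transitions from states with which it would be merged. A borrowed transition is graded by the largest order at which the loan is possible, and an original transition has grade $\infty$. Finality is borrowed in the same way. The result is as follows, with grades of transitions in parentheses.

| State | On $a$ | On $b$ | Final grade |
|---|---|---|---|
| $\lambda$ | $a\ (\infty)$ | $ab\ (0)$ | 0 |
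| $a$ | $aa\ (\infty)$ | $ab\ (\infty)$ | 0 |
| $aa$ | $aa\ (1)$ | $aab\ (\infty)$ | 0 |
| $ab$ | $a\ (0)$ | $abb\ (\infty)$ | $\infty$ |
| $aab$ | $a\ (0)$ | $abb\ (2)$ | $\infty$ |
| $abb$ | $a\ (0)$ | $abb\ (1)$ | $\infty$ |

The least grade met in reading $aabb$ is 2. For $aaab$ it is 1, and for $ba$ it is 0. In each case this is the largest $k$ for which the string belongs to $L_k$. If $ba$ is now supplied as a negative example, one pass over it shows that the least consistent order is 1.

## 3. *Basic Definitions and Notation*

We follow the notation of [1] where possible. The alphabet $U$ has $\sigma$ symbols, and $\lambda$ is the empty string. For a language $L$ and a string $u$, let $T_L(u)=\{v:uv\in L\}$. Deterministic acceptors may have undefined transitions, and $q\cdot w$ denotes the state reached from $q$ on $w$. An acceptor is *stripped* if every state lies on a path from the initial state to a final state.

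Two states are *equivalent*, written $p\sim q$, if the same strings are accepted from both. The quotient of a stripped deterministic acceptor by $\sim$ is the *canonical acceptor* for its language.

A *$k$-leader* of a state is the label of a path of length $k$ ending there. A deterministic acceptor is *$k$-reversible* if two distinct states with a common $k$-leader are never both final and never have the same successor on the same symbol. A language is $k$-reversible if it has such an acceptor. We use the following characterization.

THEOREM 1 (Angluin [1, Theorem 14]). *A regular language $L$ is $k$-reversible exactly when, for all strings $x_1,x_2,y,z,z'$ with $|y|=k$,*
$$x_1yz,\ x_2yz,\ x_1yz'\in L\quad\Longrightarrow\quad x_2yz'\in L.$$

Throughout, $S$ is a finite nonempty set of strings and $P$ is the set of their prefixes. The *prefix tree acceptor* $\mathrm{PT}(S)$ has states $P$, initial state $\lambda$, final states $S$, and an $a$-transition from $u$ to $ua$ whenever $ua\in P$. Put
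$$n=1+\sum_{w\in S}|w|,\qquad m=\max_{w\in S}|w|,\qquad s_k=|\{w\in S:|w|\ge k\}|.$$
Then $|S|\le|P|\le n$, and
$$ks_k\le n,\qquad \sum_{k\ge0}s_k=\sum_{w\in S}(|w|+1)\le2n. \tag{1}$$

Two strings *$k$-agree* if they are equal or have a common suffix of length $k$. This is an equivalence relation.

All algorithms are deterministic and run on a unit-cost random access machine with words of $O(\log(n+\sigma))$ bits. Symbols are given as integers from $0$ to $\sigma-1$. We display the dependence on $\sigma$, so the constants in the theorems below are absolute.

## 4. *The Chain of Guesses*

4.1. ONE PARTITION FOR EACH ORDER. Call an equivalence relation $\approx$ on $P$ *$k$-closed* if it obeys the following rules, in which $a$ is any symbol.

- **(F)** If $u\approx v$ and $ua,va\in P$, then $ua\approx va$.
- **(B)** If $ua\approx va$, and $u$ and $v$ $k$-agree, then $u\approx v$.
- **(E)** If $u,v\in S$, and $u$ and $v$ $k$-agree, then $u\approx v$.

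An intersection of $k$-closed relations is $k$-closed. Let $\equiv_k$ be the finest one, let $[u]_k$ be the block of $u$, and let $M_k$ be the quotient of $\mathrm{PT}(S)$ by $\equiv_k$.

LEMMA 2.

(i) *If $u\equiv_kv$, then $u$ and $v$ $k$-agree.*

(ii) *The relation $\equiv_{k+1}$ refines $\equiv_k$.*

(iii) *For $k\ge m$, the relation $\equiv_k$ is equality.*

PROOF. The relation of $k$-agreement is itself $k$-closed, which gives (i). Strings that $(k+1)$-agree also $k$-agree, so $\equiv_k$ is $(k+1)$-closed, which gives (ii). Distinct strings of length at most $m$ have no common suffix of length $m$, so (iii) follows from (i). □

The next lemma is a form of [1, Lemma 30 and Theorem 31]. We give a proof because our rules refer to suffixes of strings rather than to leaders of states.

LEMMA 3. *The acceptor $M_k$ is stripped and $k$-reversible, and it accepts the smallest $k$-reversible language $L_k$ containing $S$.*

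PROOF. As a quotient of $\mathrm{PT}(S)$, the acceptor $M_k$ is stripped and accepts every string of $S$. It is deterministic by (F).

We claim that if a path labeled $y$, with $|y|\le k$, ends at a block $B$, then every member of $B$ ends in $y$. This is trivial for $y=\lambda$. If $y=y'a$, the last transition of the path comes from a transition $u\to ua$ of the prefix tree with $ua\in B$. By induction $u$ ends in $y'$, so $ua$ ends in $y$. By Lemma 2(i), so does every member of $B$.

Hence the members of two blocks with a common $k$-leader all $k$-agree. If both blocks are final, they coincide by (E). If they have the same $a$-successor, they coincide by (B). Thus $M_k$ is $k$-reversible.

Now let $L$ be any $k$-reversible language containing $S$. The relation $T_L(u)=T_L(v)$ on $P$ obeys (F). It obeys (B) and (E) by Theorem 1, since $T_L(x)\ne\emptyset$ for $x\in P$. So $u\equiv_kv$ implies $T_L(u)=T_L(v)$. By induction on $|w|$, if $w$ leads from the initial state of $M_k$ to $[u]_k$, then $T_L(w)=T_L(u)$. If $w$ is accepted, we may take $u\in S$, and so $w\in L$. □

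In particular $L_0\supseteq L_1\supseteq\cdots$, and $L_k=S$ for $k\ge m$.

*Example 4.* Let $S=\{a^N,a^{N+1}\}$ and $k\le N$. The strings $a^k,\ldots,a^{N+1}$ form one block of $\equiv_k$, and the other blocks are singletons. Thus $L_k=a^ka^*$, whose canonical acceptor has $k+1$ states. These acceptors have $\Theta(n^2)$ states in all. □

4.2. GRADED ACCEPTORS. A *graded acceptor* has an initial state and deterministic transitions. Each transition has a grade in $\{0,1,\ldots,\infty\}$, and each state has a *final grade* in $\{-1,0,1,\ldots,\infty\}$. If $w$ labels a path from the initial state, its grade $g(w)$ is the minimum of the grades of the transitions used and the final grade of the state reached. Otherwise $g(w)=-1$. The acceptor *represents the chain of $S$* if
$$L_k=\{w:g(w)\ge k\}\qquad\text{for all }k\ge0.$$

A *merge forest* for $S$ is a rooted forest whose leaves are the elements of $P$ and whose internal nodes have at least two children each. Every node has a *level*. Leaves have level $\infty$, internal nodes have levels in $\{0,\ldots,m-1\}$, and levels do not increase toward the roots. We require, for every $k$, that $u\equiv_kv$ if and only if $u$ and $v$ have a common ancestor of level at least $k$. A node counts as its own ancestor. Such a forest has fewer than $2n$ nodes.

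LEMMA 5. *From $\mathrm{PT}(S)$ and a merge forest for $S$, one can construct in time $O(\sigma n)$ a graded acceptor with state set $P$ that represents the chain of $S$. It contains the transitions and final states of $\mathrm{PT}(S)$ with grade $\infty$.*

PROOF. For each node $z$ and symbol $a$, choose a leaf $v(z,a)$ below $z$ with $v(z,a)a\in P$, if there is one. Record also whether some leaf below $z$ is in $S$. One pass from the leaves to the roots does this.

The initial state is $\lambda$. For $u\in P$ and $a\in U$, let $z$ be the lowest ancestor of $u$ for which $v(z,a)$ exists. Give $u$ an $a$-transition to $v(z,a)a$, graded by the level of $z$. If there is no such $z$, leave the transition undefined. The final grade of $u$ is the level of its lowest ancestor with a leaf of $S$ below it, or $-1$ if there is none. One pass from the roots to the leaves finds all these ancestors. Both passes take time $O(\sigma n)$. The last assertion of the lemma holds because $u$ is its own lowest ancestor.

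Fix $k$. The block $[u]_k$ is the set of leaves below the highest ancestor of $u$ that has level at least $k$. Therefore $[u]_k$ has an $a$-transition in $M_k$ if and only if $u$ has an $a$-transition of grade at least $k$. In that case $v(z,a)\equiv_ku$, so the transition in $M_k$ leads to $[v(z,a)a]_k$. Similarly, $[u]_k$ is final if and only if the final grade of $u$ is at least $k$. By induction along $w$, it follows that $M_k$ accepts $w$ if and only if $g(w)\ge k$. □

## 5. *The Graded Inference Algorithm*

We now give an algorithm GRI that constructs a merge forest and then applies Lemma 5. It has one *phase* for each order, from $m-1$ down to $0$.

5.1. THE ALGORITHM GRI. The roots of the forest under construction are called *vertices*. We identify a vertex with the set of leaves below it, although this set is never listed. Initially the vertices are the leaves. The algorithm maintains three kinds of objects.

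- For each $ua\in P$ there is an *arrow* named $ua$, with label $a$. Its tail is the vertex containing $u$, and its head is the vertex containing $ua$.
- For each $w\in S$ there is a *mark* named $w$, on the vertex containing $w$.
- A *link* is an undirected edge between two distinct vertices that are to be merged. A request to link a vertex to itself is ignored.

Arrows and marks may be discarded, and those not yet discarded are said to *survive*. Each object points to its vertices, and each vertex has doubly linked lists of its objects. There is also a doubly linked list of all links.

The *$k$-key* of an arrow $x$ is the symbol just before the last $k$ symbols of $x$. If $|x|\le k$, the key is a special value $\bot$.

**Procedure TIDY$(C,k)$**

```
While two arrows leaving C have the same label,
    link their heads and discard one of the two arrows.
While two arrows entering C have the same k-key,
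    link their tails and discard one of the two arrows.
If C has several marks, discard all but one.
```

**Algorithm GRI**

*Input:* a nonempty positive sample $S$.

*Output:* a graded acceptor representing the chain of $S$.

```
* Initialization
Construct PT(S) and the initial vertices, arrows, and marks.
* Merging
For k = m-1 down to 0 do
begin
  1. For each node C of level k+1 that is still a vertex, TIDY(C,k).
  2. Group the surviving marks of length at least k by their last
     k symbols. In each group, link the vertex of the first mark
     to the vertices of the others.
  3. While there is a link do
     begin
       Find its connected component K in the graph of links,
           and delete all links of that component.
       Create a node C of level k whose children are the vertices of K.
       Transfer all arrow ends and marks from the vertices of K to C.
       TIDY(C,k).
     end
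end
* Termination
Apply Lemma 5 to the forest and output the result.
```

Step 3 contracts a whole component of links at once, so no link ever has to be redirected. This is the device used by Nicol [12, Sec. 6.2]. Note that once a vertex has been created and has received its arrows and marks, it never gains any more.

5.2. THE CORRECTNESS OF GRI. Each iteration of step 3 reduces the number of vertices, so every phase ends.

LEMMA 6. *At the end of phase $k$ the vertices are the blocks of $\equiv_k$. Consequently GRI constructs a merge forest for $S$.*

PROOF. We use downward induction on $k$. By the inductive hypothesis, or by Lemma 2(iii) when $k=m-1$, phase $k$ begins with no links and with the blocks of $\equiv_{k+1}$ as vertices.

At any moment write $u\approx v$ if the vertices containing $u$ and $v$ are equal or are connected by links. Contracting a component leaves $\approx$ unchanged, so $\approx$ can only become coarser. We first show that the following hold throughout phase $k$.

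(a) The relation $\approx$ refines $\equiv_k$.

(b) For each $ua\in P$ there is a surviving arrow $u'a$ with $u'\approx u$ and $u'a\approx ua$. Each $w\in S$ lies in a vertex with a surviving mark.

Property (a) holds at the start of the phase by Lemma 2(ii). Property (b) holds initially and is carried from phase to phase. The links of step 2 preserve (a) by (E). It remains to examine TIDY.

Suppose arrows $ua$ and $va$ leave the same vertex. Then $u\equiv_kv$, so $ua\equiv_kva$ by (F). Linking their heads therefore preserves (a).

Suppose distinct arrows $x$ and $y$ enter the same vertex and have the same $k$-key. Then $x\equiv_ky$, so they have a common suffix of length $k$. The key is not $\bot$, since then both would equal that suffix. Hence they have a common suffix of length $k+1$. Thus $x=ua$ and $y=va$ for one symbol $a$, where $u$ and $v$ $k$-agree. By (B), $u\equiv_kv$, so linking the tails preserves (a).

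In either case, once the link is added, the two arrows have the same label, $\approx$-related tails, and $\approx$-related heads. Discarding one of them preserves (b), as does discarding surplus marks. This proves (a) and (b).

Next we show that the following holds after step 1, and after each iteration of step 3.

(c) At every vertex the outgoing arrows have distinct labels, and the incoming arrows have distinct $k$-keys.

Outgoing labels are distinct at a leaf, and at any other vertex they were made distinct when it was created. We claim that after step 1 each vertex has at most one incoming arrow. This is clear for a leaf. Any other vertex $C$ has some level $j>k$, and was tidied in step 1 of phase $j-1$. At that time $C$ was a block of $\equiv_j$ with at least two members, so all its members had a common suffix of length $j$. All arrows entering $C$ therefore had the same $(j-1)$-key, and at most one survived. This proves (c) after step 1. An iteration of step 3 establishes (c) at the new vertex and adds no arrow at any other, so it preserves (c).

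At the end of the phase there are no links, so the blocks of $\approx$ are the vertices. We check that $\approx$ is $k$-closed.

For (F), let $u\approx v$ and $ua,va\in P$. The arrows $u'a$ and $v'a$ supplied by (b) leave the same vertex, so they coincide by (c). Hence $ua\approx va$.

For (B), let $ua\approx va$, where $u$ and $v$ $k$-agree. The arrows $u'a$ and $v'a$ supplied by (b) enter the same vertex. By (a) and Lemma 2(i), $u'$ and $v'$ $k$-agree, so these arrows have the same $k$-key. They coincide by (c), and hence $u\approx v$.

For (E), let $u$ and $v$ be distinct members of $S$ that $k$-agree. During step 2, the vertices containing them bore marks $u'$ and $v'$, by (b). By (a) and Lemma 2(i), all four strings have a common suffix of length $k$. So $u'$ and $v'$ were in one group, and $u\approx v$ after that step.

Thus $\approx$ is $k$-closed and refines $\equiv_k$, so the two relations are equal. Finally, the nodes that exist at the end of phase $k$ are exactly those of level at least $k$. Together with Lemma 2(iii), this gives the defining property of a merge forest. □

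5.3. THE RUNNING TIME OF GRI.

THEOREM 7. *On a nonempty positive sample $S$, GRI constructs in time $O(\sigma n)$ a graded acceptor with at most $n$ states such that, for every $k\ge0$, the strings of grade at least $k$ form the smallest $k$-reversible language containing $S$. The grade of any string $w$ can then be computed in time $O(1+|w|)$.*

PROOF. By Lemmas 3, 5, and 6, only the time of the construction remains to be bounded.

With each element of $P$ we store its length and a pointer to a sample string of which it is a prefix. Any key can then be read in constant time. We sort $S$ by decreasing length and build the prefix tree of the reversed sample. For each $w\in S$ and $k\le|w|$ we record the node of this tree that corresponds to the last $k$ symbols of $w$. Initialization takes time $O(\sigma n)$.

Step 2 scans the $s_k$ strings of length at least $k$, using the recorded nodes as buckets. It takes time $O(1+s_k)$ and creates at most $s_k$ links. By (1), its total time is $O(n)$ and it creates at most $2n$ links in all. Every other link is created as an arrow is discarded. So at most $3n$ links are ever created.

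With tables indexed by labels and by keys, TIDY takes time $O(\sigma+t)$ on a vertex with $t$ arrow ends and marks. A leaf, or a vertex that has once been tidied, has at most $\sigma$ outgoing arrows, $\sigma+1$ incoming arrows, and one mark. We keep a list of the nodes of each level. Then step 1 examines each internal node at most once, for a total of $O(\sigma n)$.

In step 3, a graph search finds and deletes the component in time proportional to the number of its links. The transfer and the call of TIDY take time $O(\sigma|K|)$. Each link is deleted once, and each of the fewer than $2n$ nodes belongs to at most one contracted component. So step 3 takes total time $O(\sigma n)$, as does the application of Lemma 5. □

For a fixed alphabet this bound is optimal, since the output determines $S$ as the set of strings of grade $\infty$. The output also shows at which orders the guess changes.

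COROLLARY 8. *$L_k\ne L_{k+1}$ if and only if $k$ is the grade of a transition, or the final grade of a state, in the output of GRI. All such $k$ can therefore be listed in time $O(\sigma n)$.*

PROOF. The two languages differ exactly when some string has grade $k$, so the condition is necessary. Conversely, suppose the $a$-transition from $u$ to $v$ has grade $k$, and choose $z$ with $vz\in S$. By the last assertion of Lemma 5, $g(uaz)=k$. Likewise, if $u$ has final grade $k$, then $g(u)=k$. □

## 6. *Canonical Acceptors*

The acceptor $M_k$ need not be canonical. For instance, if $S=\{a,b\}$, then $M_1$ has two equivalent final states. Hopcroft's algorithm [8] would minimize $M_k$ at the cost of a factor $\log n$, which we now show how to avoid. By Lemma 2(iii) we may assume $k\le m$.

6.1. TWO PROPERTIES OF $M_k$. Call a block *deep* if all its members have length at least $k$. By Lemma 2(i), every other block of $\equiv_k$ is a singleton $\{u\}$ with $|u|<k$. We call it *shallow*, of *depth* $|u|$. A transition from a deep state leads to a deep state. A transition from a shallow state leads to a deep state or to a shallow state of greater depth.

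A *junction* is a state that is final or has at least two outgoing transitions.

LEMMA 9. *$M_k$ has at most $2s_k$ deep junctions.*

PROOF. We can pass from equality to $\equiv_k$ by a sequence of steps, each of which unites two blocks as demanded by (F), (B), or (E). Every intermediate relation refines $\equiv_k$, so only deep blocks are united. In the quotient of $\mathrm{PT}(S)$ by an intermediate relation, let $t$ be the number of distinct transitions leaving deep blocks, $f$ the number of final deep blocks, and $d$ the number of deep blocks. Put $\Phi=t+f-d$.

Initially $f=s_k$. Also $t\le d$, since these transitions enter distinct deep states. So initially $\Phi\le s_k$.

A step lowers $d$ by one and increases neither $t$ nor $f$. We check that it lowers one of them.

- A step of type (F) identifies two distinct $a$-transitions out of the block containing $u$ and $v$. That block is deep because $u\ne v$.
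- A step of type (B) identifies the $a$-transitions from the two united blocks to the block of $ua$.
- A step of type (E) unites two final blocks.

Hence $\Phi\le s_k$ for $M_k$ as well.

A deep state of $M_k$ contributes to $\Phi$ its number of outgoing transitions, plus one if it is final, minus one. This is nonnegative because $M_k$ is stripped, and it is positive when there are two or more outgoing transitions. So at most $s_k$ deep states have two or more outgoing transitions. At most $s_k$ deep states are final. □

LEMMA 10. *Let $p\sim q$ in $M_k$. If $|y|\ge k$ and $p\cdot y$ is defined, then $p\cdot y=q\cdot y$.*

PROOF. Choose $z$ so that $p\cdot yz$ is final. Then $q\cdot yz$ is final too. For every prefix $z'$ of $z$, the states $p\cdot yz'$ and $q\cdot yz'$ have a common $k$-leader. Since $M_k$ is $k$-reversible, they are equal when $z'=z$. For the same reason, equality for a prefix $z'a$ implies equality for $z'$. Descending to $z'=\lambda$ proves the lemma. □

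Thus $k$ rounds of merging will suffice among the deep states, and each round need only examine $O(s_k)$ of them.

6.2. THE MINIMIZATION PROCEDURE. We use a standard method of *grouping* [5]. Given $t$ tuples of length $r$ with nonnegative integer entries of size $O(n)$, one can divide them into groups of equal tuples in time $O(1+rt)$. To do so, split the current groups on one coordinate at a time with an array of buckets, and after each split empty only the buckets that were used. The array is initialized once, in time $O(n)$, for all uses.

THEOREM 11. *Given a nonempty positive sample $S$ and any $k\ge0$, the canonical acceptor for $L_k$ can be constructed in time $O(\sigma n)$.*

PROOF. Construct the merge forest. One pass from its roots assigns each leaf to its highest ancestor of level at least $k$, and so yields $M_k$ in time $O(\sigma n)$. We must compute $\sim$ on $M_k$.

A state that is not a junction has exactly one outgoing transition. Since $M_k$ is stripped, following such transitions from any state $q$ leads to a first junction $j(q)$. Let $x(q)$ be the string read on the way. In particular, $x(q)=\lambda$ exactly when $q$ is a junction. The string $x(q)$ is the longest common prefix of the strings accepted from $q$. Hence
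$$p\sim q\iff x(p)=x(q)\ \text{ and }\ j(p)\sim j(q). \tag{2}$$

The transitions out of nonjunctions form a forest rooted at the junctions. We traverse it from the roots, computing $j(q)$ and inserting the reverse of $x(q)$ into a single prefix tree. If the transition out of $q$ has label $a$, then the node for $q$ is the $a$-child of the node for $q\cdot a$. Thus in time $O(\sigma n)$ each $x(q)$ receives an integer *name*, and two names are equal exactly when the strings are. By (2), it now suffices to compute $\sim$ on the junctions and to perform one last grouping.

The *targets* of a junction $p$ are the junctions $j(p\cdot a)$ for which $p\cdot a$ is defined. Let $c$ assign numbers to a set of junctions that includes the targets of $p$. The *signature* of $p$ under $c$ records whether $p$ is final and which transitions $p\cdot a$ are defined. For each defined transition it also records the name of $x(p\cdot a)$ and the number $c(j(p\cdot a))$. A signature is a tuple of length $O(\sigma)$.

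Call $c$ *correct* if two junctions in its domain have the same number exactly when they are equivalent. From (2) we obtain:

(∗) If $c$ is correct and is defined on the targets of the junctions $p$ and $q$, then $p\sim q$ if and only if their signatures under $c$ are equal.

We build a correct numbering of all junctions in three stages.

*Stage 1: deep junctions.* Let $c_0$ give distinct numbers to the deep junctions. For $i=0,\ldots,k-1$, obtain $c_{i+1}$ by grouping the deep junctions according to their signatures under $c_i$. This is possible because their targets are deep. By induction on $i$, $c_i(p)=c_i(q)$ implies $p\sim q$.

For the converse, we show by induction on $i$ that $c_i(p)=c_i(q)$ whenever $p\sim q$ and $p\cdot y=q\cdot y$ for all $y$ with $|y|\ge i$ and $p\cdot y$ defined. For $i=0$, take $y=\lambda$. Suppose $p$ and $q$ satisfy the condition for $i+1$. They agree in finality and in which transitions are defined. For each defined transition, (2) gives $x(p\cdot a)=x(q\cdot a)=x$, say. The targets $p\cdot ax$ and $q\cdot ax$ are equivalent, and they satisfy the condition for $i$ because $|ax|\ge1$. So they have the same number under $c_i$, and $c_{i+1}(p)=c_{i+1}(q)$.

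By Lemma 10, $c_k$ is correct. Set $c=c_k$.

*Stage 2: shallow junctions equivalent to deep ones.* For $d=k-1,\ldots,0$, take those shallow junctions of depth $d$ whose targets are all numbered. Group their signatures under $c$ together with the signatures of all the deep junctions. If a shallow junction $p$ falls in the group of a deep junction $q$, set $c(p)=c(q)$. By (∗), $c$ remains correct.

Every shallow junction $p$ equivalent to a deep junction $q$ is numbered in this way. Indeed, each target of $p$ is equivalent to a target of $q$, which is deep. Each target of $p$ is also either deep or of greater depth than $p$. By downward induction on depth, the targets of $p$ are all numbered when $p$ is considered, and (∗) puts $p$ in the group of $q$.

*Stage 3: the remaining junctions.* Let $R$ be the set of junctions left unnumbered by Stage 2. They are shallow, and none is equivalent to a junction outside $R$. The *height* of $p\in R$ is $0$ if $p$ has no target in $R$, and otherwise one more than the greatest height of a target in $R$. Heights can be computed in order of decreasing depth.

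Corresponding targets of equivalent members of $R$ are equivalent, so they are both in $R$ or both outside it. By induction, equivalent members of $R$ have the same height. We process $R$ by increasing height, grouping the members of each height by signature and giving each group a new number. By (∗), $c$ remains correct.

The deep junctions take part in $2k$ groupings. By Lemma 9 and (1), their share of the cost is $O(\sigma k(1+s_k))=O(\sigma n)$. Each shallow junction takes part in at most two groupings in these stages. So $\sim$, and with it the quotient acceptor, is obtained in time $O(\sigma n)$. □

## 7. *Using Negative Data*

Let $S_0$ and $S_1$ be disjoint finite sets of negative and positive examples, respectively. In this section $n$ is one more than the total length of both sets. An order $k$ is *consistent* if some $k$-reversible language contains $S_1$ and avoids $S_0$. By [1, Theorem 34], RI finds the least consistent order and returns the canonical acceptor for the smallest such language of that order.

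THEOREM 12. *The least consistent order and the acceptor returned by RI can be computed in time $O(\sigma n)$.*

PROOF. If $S_1=\emptyset$, the answer is order $0$ and the empty acceptor. Otherwise run GRI on $S=S_1$ and compute the grade of each $w\in S_0$. These grades are less than $m$, since $L_m=S_1$.

The order $k$ is consistent if and only if $L_k$ avoids $S_0$, that is, if and only if $g(w)<k$ for all $w\in S_0$. The least consistent order is therefore
$$k^*=1+\max\bigl(\{-1\}\cup\{g(w):w\in S_0\}\bigr).$$
Apply Theorem 11 with $k=k^*$. Each of these steps takes time $O(\sigma n)$. □

By [1, Theorem 37], the guesses of RI on a complete presentation of a reversible language converge to its canonical acceptor. Over a fixed alphabet, each guess in that process can now be made in time linear in the data seen. Moreover, as long as the positive sample is unchanged, a further negative example $w$ updates $k^*$ in time $O(1+|w|)$.

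## 8. *Large Alphabets*

In linguistic applications such as [3] the symbols are words, and a factor of $\sigma$ is unwelcome. We replace it by $\log\sigma$ using a binary code. The code words must be padded, because a window of fixed length may cut through them.

Let $\sigma\ge2$ and $\ell=\lceil\log_2\sigma\rceil$, and let $e(a)$ be the $\ell$-bit representation of $a$. Let $f$ be the homomorphism into $\{0,1,\#\}^*$ with $f(a)=e(a)\#^\ell$, and put
$$h(w)=\#^\ell f(w),\qquad K=(2k+1)\ell.$$
The map $h$ is injective, and $|h(v)|=K$ when $|v|=k$.

LEMMA 13. *A language $L$ is $k$-reversible if and only if $h(L)$ is $K$-reversible. The smallest $K$-reversible language containing $h(S)$ is $h(L_k)$.*

PROOF. The language $L$ is regular if and only if $h(L)$ is, so we may use Theorem 1. We can write $h(uvw)=x\,h(v)f(w)$, where $x$ depends only on $u$. Hence the condition of Theorem 1 for $h(L)$ and $K$ implies the condition for $L$ and $k$.

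Conversely, let $L$ be $k$-reversible, and let $x_1yz$, $x_2yz$, and $x_1yz'$ be in $h(L)$, with $|y|=K$. All strings of $h(L)$ have length congruent to $\ell$ modulo $2\ell$. So $|x_1|$ and $|x_2|$ have the same remainder $r$ modulo $2\ell$.

Suppose first that $r\le\ell$. Then $y$ consists of $\#^{\ell-r}$, followed by $f(v)$ for some $v$ of length $k$, followed by a string $t$ of length $r$. Thus $x_iy=h(u_iv)t$ for some $u_1,u_2$, while $tz=f(w)$ and $tz'=f(w')$ for some $w,w'$. The strings $u_1vw$, $u_2vw$, and $u_1vw'$ are in $L$. So $u_2vw'$ is in $L$, and its image $x_2yz'$ is in $h(L)$.

If $r>\ell$, then $x_iy$ ends inside a run of padding, and both $z$ and $z'$ begin with $\#^{2\ell-r}$. Moving the window $y$ to the right by $2\ell-r$ positions reduces this case to $r=0$.

For the second assertion, let $L'$ be the smallest $K$-reversible language containing $h(S)$. The first assertion gives $L'\subseteq h(L_k)$. So $L'=h(L)$ for some $L$ with $S\subseteq L\subseteq L_k$. This $L$ is $k$-reversible, and hence equals $L_k$. □

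THEOREM 14. *Let the alphabet have $\sigma\ge2$ symbols. After $O(n\log\sigma)$ preprocessing of a nonempty sample $S$, the range of orders $k$ for which a string $w$ is in $L_k$ can be found in time $O((1+|w|)\log\sigma)$. The acceptors of Theorems 11 and 12, and the least consistent order, can be computed in time $O(n\log\sigma)$.*

PROOF. The encoded sample has size $O(n\ell)$ over three symbols. Run GRI on it, and let $g'$ be the resulting grade function. By Lemma 13,
$$w\in L_k\iff g'(h(w))\ge(2k+1)\ell.$$
This proves the first assertion, and gives the least consistent order as in Theorem 12.

Theorem 11 produces the canonical acceptor for $h(L_k)$ in time $O(n\ell)$. Since $T_{h(L_k)}(h(u))=f(T_{L_k}(u))$, the states reached by strings $h(u)$ correspond one to one with the states of the canonical acceptor for $L_k$. The paths of length $2\ell$ leaving them correspond to its transitions. Every shorter nonempty path from such a state extends to one of length $2\ell$. So a depth-first enumeration recovers the transitions in time $O(\ell)$ each. There are fewer than $n$ of them, because the canonical acceptor for $L_k$ is a quotient of $\mathrm{PT}(S)$. □

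## 9. *Some Comparisons*

Recording the last $k$ symbols in each state, so that a merge can be propagated backward by a local test, is the idea behind Fernau's distinguishing functions [6]. Our relations $\equiv_k$ are of this kind. His time bound has a factor proportional to the number of values of the distinguishing function, which here is exponential in $k$. A key of one symbol suffices for us because the other $k$ symbols are common to a whole block. The method of Koshiba, Mäkinen, and Takada [9] expresses its guesses as even linear grammars. Both methods, like those of [1, 10, 11], construct the guess for one order at a time.

We claim no novelty for linear time at order $0$, in view of [10, 12], nor for the contraction of components in step 3. The contribution of Sections 4 and 5 is that the changes of order cost only linear time in total, and that their results can be stored on the states of the prefix tree. Even a linear algorithm for a single order would take quadratic time if run at every order, and would lose a logarithmic factor if used in a binary search for the least consistent order.

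Graded acceptors are a deterministic case of the maximin automata of Santos [14]. Representing all context lengths in one structure is also the aim of variable-order de Bruijn graphs [4]. There two positions are identified whenever their contexts agree, whereas here an identification may depend on a long sequence of forward and backward merges.

Stage 1 of our minimization merges states with equal successors, as Béal and Crochemore [2] do for irreducible local automata. Their bound is $O(\min(t(q-r+1),\,t\log q))$ for $q$ states, $t$ transitions, and a result with $r$ states. Stage 3 is Revuz's method [13] for acyclic acceptors. Our linear bound comes from Lemma 9, which depends on the acceptor's having been built from a sample. We do not claim it for arbitrary $k$-reversible acceptors.

## 10. *Conclusions*

Over a fixed alphabet, inferring the smallest $k$-reversible languages for all $k$ costs asymptotically no more than reading the sample. The same is true of choosing the least order consistent with negative data and producing the canonical acceptor of that order.

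Three questions remain. First, GRI needs the whole positive sample before it starts, and we do not know whether the least consistent order can be maintained in nearly linear total time when positive and negative examples arrive interleaved. Second, Theorem 11 minimizes one order at a time, and it would be useful to obtain the sizes of all the canonical acceptors in linear total time. Third, we do not know whether the factor $\log\sigma$ in Theorem 14 can be removed.
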